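# Convex Operators in Vector Optimization: The Number of Descent Steps to a Weakly Efficient Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A descent step for a convex operator is a segment along which the operator does not increase in the order given by a closed convex cone with nonempty interior. We study how many steps lead from a point of a closed bounded convex subset $\Omega$ of a Banach space to a weakly efficient point. One step suffices for all continuous convex operators if and only if $\Omega$ is compact. A finite or norm convergent sequence of steps suffices for all Lipschitz convex operators if and only if $\Omega$ is weakly compact, and in Hilbert space infinitely many steps may be necessary. If the second differences of the operator are of order $p\in[1,2]$, then $N$ steps reduce the efficiency gap to $O(N^{-p})$. This order is exact in the worst case on every $\Omega$ that is not weakly compact. For Lipschitz operators on a $q$-uniformly convex space we obtain $O(N^{-1-1/q})$. The lower bounds use operators with values in $\ell_\infty(I)$. All results count steps, not the work needed to find them.

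**Key words:** Vector optimization, convex operator, decrease direction, weak efficiency, fixed point, weak compactness

**AMS Subject Classification:** 90C29, 90C48, 46B10

## 1. Introduction

A real-valued convex function decreases along the segment from any point to a minimizer. For a convex operator this fails. Even if an efficient point dominates the starting point, some criteria may first fall and then rise on the segment between them. A process in which no criterion may ever deteriorate must then stop and turn.

Topchishvili, Maisuradze and Ehrgott [1] described the directions available to such a process. Extending results of Dubovitskii and Milyutin [2], they represented the cone of decrease directions of a convex operator by its directional derivatives, with a view to solution methods in infinite-dimensional spaces. Their description is local. We ask the corresponding global question: how many directions must be followed to arrive at a solution?

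Curves along which all criteria improve were studied by Smale [3] and Schecter [4]. Descent methods [5, 6] produce polygonal paths, and for smooth convex problems in Euclidean space the rate $O(N^{-1})$ is known [7]. The accelerated methods of [8, 9] attain $O(N^{-2})$ without guaranteeing that every criterion decreases at every step. These rates concern particular algorithms. Our lower bounds concern all descent paths, including those chosen with full knowledge of the operator.

The answer depends on the compactness properties of the closed bounded convex feasible set. After the preliminaries of Section 2, we prove in Section 3 that on a compact set a single step always reaches a weakly efficient point, and that this fails on every noncompact set. The closest earlier result known to us is the existence of Lindahl equilibria in economies with public goods [10]. Elliott and Golub [11] characterize these equilibria by first-order indifference of all agents to rescaling the outcome. Our existence proof uses Negishi's idea [12] of a fixed point in the scalarizing weights.

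In Section 4 we characterize weak compactness by norm convergent paths for Lipschitz operators, and show that in Hilbert space finite paths may not suffice. In Section 5 we estimate the accuracy attainable in $N$ steps for Lipschitz and for smooth operators, and find its exact worst-case order on every set that is not weakly compact. The positive results need neither normality of the cone nor directional derivatives. The lower bounds use the criterion spaces $\ell_\infty(I)$, which lie outside the weakly sequentially complete class considered in [1].

## 2. Preliminary Facts

Let $X$ and $Y$ be real Banach spaces, and let $K\ne Y$ be a closed convex cone in $Y$. Fix $e\in\operatorname{int}K$ and write $y\le y'$ if $y'-y\in K$. The set
$$S=\{s\in K^*:\langle s,e\rangle=1\}$$
is nonempty, convex, bounded and weak\* compact, and $y\in K$ if and only if $\langle s,y\rangle\ge0$ for all $s\in S$.

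Throughout, $\Omega\subset X$ is closed, bounded and convex, with diameter $D>0$, and $d(x,C)$ is the distance from $x$ to a set $C$. The operator $F:X\to Y$ is continuous and convex, so that each $f_s=\langle s,F(\cdot)\rangle$ is convex. We call $F$ *$L$-Lipschitz* if $F(x)-F(x')\le L\|x-x'\|e$ for all $x,x'$.

A point $x\in\Omega$ is *weakly efficient* if no $u\in\Omega$ satisfies $F(u)-F(x)\in-\operatorname{int}K$. Equivalently, the *gap*
$$\gamma(x)=\sup\{r:\ F(u)\le F(x)-re\ \text{ for some }u\in\Omega\}$$
vanishes. This is the merit function used in [8, 9]. It is finite because each $f_s$ is bounded below on $\Omega$. For every real $r$,
$$F(x')\le F(x)-re\quad\Longrightarrow\quad\gamma(x')\le\gamma(x)-r.\tag{1}$$

As in [1], $h$ is a *decrease direction* at $x$ if there is $y_0\in\operatorname{int}K$ such that $F(x+t\bar h)\le F(x)-ty_0$ for all small $t>0$ and all $\bar h$ near $h$.

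**Definition.** A pair $(x,x')$ of points of $\Omega$ is a *step* if $t\mapsto F(x+t(x'-x))$ is nonincreasing on $[0,1]$. The step is *strict* if this remains true after adding $cte$ for some $c>0$. A *path* is a finite or infinite sequence $x_0,x_1,\dots$ whose consecutive pairs are steps.

**Lemma 1.** *If $x,x'\in\Omega$ and $h=x'-x$ is a decrease direction at every point of $[x,x')$, then $(x,x')$ is a step. Every strict step has this property.*

**Proof.** In the first case each $f_s$ has a negative right derivative along the segment. Now let the step be strict and $z\in[x,x')$. For some $t_0>0$ we have $F(z+t_0h)\le F(z)-ct_0e$. By continuity, $F(z+t_0\bar h)\le F(z)-ct_0e/2$ for $\bar h$ near $h$. Convexity gives $F(z+t\bar h)\le F(z)-cte/2$ for $0<t\le t_0$. q.e.d.

Thus upper bounds for strict steps and lower bounds for arbitrary steps both apply to motion along decrease directions.

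**Lemma 2.** *Let $0<t<t'$, $c\ge0$ and $x,x+th\in\Omega$. If $F(x+t'h)\le F(x+th)-ce$, then $(x,x+th)$ is a step, which is strict if $c>0$, and*
$$F(x+th)\le F(x)-\frac{ct}{t'-t}\,e.$$

**Proof.** Each function $\tau\mapsto f_s(x+\tau h)$ is convex. Its chords over subintervals of $[0,t]$ have slope at most that of the chord over $[t,t']$, which is at most $-c/(t'-t)$. q.e.d.

We use four known results.

* **Fan–Glicksberg** (see [13]). A set-valued self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.
* **Lin–Sternfeld** [14]. Every noncompact closed bounded convex set $B$ in a Banach space admits a Lipschitz map $\varphi:B\to B$ with $\inf_{b\in B}\|\varphi(b)-b\|>0$.
* **James** [15]. The set $\Omega$ is weakly compact if every continuous linear functional attains its minimum on it.
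* **Troyanski** [16]. The closed linear span of a weakly compact set has an equivalent norm $|\cdot|$ for which $2|x_k|^2+2|v|^2-|x_k+v|^2\to0$ implies $x_k\to v$.

In the examples, $Y=\ell_\infty(I)$ has the pointwise order and $e$ is the constant $1$. Convex functions $f_i$, $i\in I$, with a common Lipschitz constant and $\sup_i|f_i(0)|<\infty$ are the components of a Lipschitz convex operator into this space.

## 3. Reaching a Weakly Efficient Point in One Step

In this section we show that one step suffices for all operators exactly when $\Omega$ is compact.

**Theorem 1.** *Suppose that $\Omega$ is compact. For every continuous convex operator $F$ and every $x_0\in\Omega$ there is a weakly efficient point $y$ such that $(x_0,y)$ is a step.*

**Proof.** Assume $x_0=0$ and fix $\theta\in(0,1)$. To $(y,s)\in\Omega\times S$ assign the set
$$\operatorname*{argmin}_{u\in\Omega}f_s(u)\ \times\ \operatorname*{argmax}_{s'\in S}\ \langle s',F(y)-F(\theta y)\rangle .$$
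It is nonempty and convex. Since $S$ is bounded, $(y,s)\mapsto f_s(y)$ is jointly continuous when $S$ has the weak\* topology. Hence the map has a closed graph, and there is a fixed point $(y_\theta,s)$.

The point $y_\theta$ minimizes $f_s$, so it is weakly efficient and $\langle s,F(y_\theta)-F(\theta y_\theta)\rangle\le0$. As $s$ maximizes this expression, $F(y_\theta)\le F(\theta y_\theta)$. By Lemma 2, $(0,\theta y_\theta)$ is a step.

Choose $\theta_k\to1$ with $y_{\theta_k}\to y$. By continuity, $(0,y)$ is a step. The weakly efficient set is closed, so it contains $y$. q.e.d.

**Corollary 1.** *Let $\Omega$ be arbitrary and suppose that $F(\Omega)$ is totally bounded. If $\gamma(x_0)>\varepsilon>0$, then one strict step leads from $x_0$ to a point with gap at most $\varepsilon$.*

**Proof.** Let $x_0=0$. Choose a finite set $E\subset\Omega$ containing $0$ such that for each $u\in\Omega$ some $a\in E$ satisfies $F(a)\le F(u)+\varepsilon e/2$. Apply Theorem 1 on $\operatorname{co}E$ to
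$$G(x)=F(x)+\frac{\varepsilon}{2D}\|x\|e,$$
obtaining a point $y$. If $F(u)\le F(y)-re$, then $G(a)\le G(y)-(r-\varepsilon)e$ for some $a\in E$, so $r\le\varepsilon$. Thus $\gamma(y)\le\varepsilon$ and $y\ne0$. Since $(0,y)$ is a step for $G$, it is a strict step for $F$. q.e.d.

The corollary covers compact sets $\Omega$, and also operators that are bounded on $\Omega$ and have finite-dimensional range.

**Corollary 2.** *If $\Omega$ is compact, $Y=\mathbb R^m$ and $K=\mathbb R^m_+$, then at most $m$ steps lead from any point to a Pareto optimal point.*

**Proof.** Put $\Omega_x=\{u\in\Omega:F(u)\le F(x)\}$. If all components are constant on $\Omega_x$, then $x$ is Pareto optimal. Otherwise apply Theorem 1 on $\Omega_x$ to the nonconstant components, obtaining a step $(x,y)$. One of them is constant on $\Omega_y$. Indeed, if each were smaller somewhere in $\Omega_y$ than at $y$, the average of these points would improve all of them. So the number of nonconstant components drops at each step. q.e.d.

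**Theorem 2.** *Suppose that $\Omega$ is not compact, and let $x_0\in\Omega$. There are a Lipschitz convex operator $F:X\to\ell_\infty(I)$ and $\delta>0$ such that $\gamma(x)\ge\delta$ for every step $(x_0,x)$.*

**Proof.** Let $x_0=0$. Choose $w\in\Omega$ and $\ell\in X^*$ with $\ell(w)=2$, and put
$$B=\{b\in\Omega:\ell(b)=1\},\qquad T=\sup_\Omega\ell .$$
For small $\lambda>0$ the noncompact closed set $(1-\lambda)w+\lambda\Omega$ lies in $[1,T]B$. Hence $B$ is not compact.

Let $C$ be the cone generated by $B$, and put $A=1+D\|\ell\|$. Then
$$\|z\|\le A\,d(z,C)\quad\text{if }\ell(z)\le0,\tag{2}$$
$$\|z-\ell(z)b\|\le A\|z-\lambda b\|\quad(z\in X,\ b\in B,\ \lambda\in\mathbb R).\tag{3}$$
For (2), note that $\|c\|\le D\ell(c)\le D\|\ell\|\|c-z\|$ for $c\in C$. For (3), use $|\lambda-\ell(z)|\le\|\ell\|\|z-\lambda b\|$.

By the Lin–Sternfeld theorem and (3), there are a $\Lambda$-Lipschitz map $\varphi:B\to B$ and $\eta>0$ with $d(b,\mathbb R\varphi(b))\ge2\eta$ for all $b\in B$. Put $M=(1+\Lambda)A$ and define
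$$g_b(x)=\max\{M\,d(x-b/2,C),\ d(x-b/2,\mathbb R\varphi(b))\},\qquad f_b=g_b-\eta\ell .$$
The functions $f_b$ are convex and Lipschitz with constant $L=M+\eta\|\ell\|$. For $a\in B$ and $t\ge1/2$,
$$f_a(ta)-f_a(a/2)\ge\eta(t-1/2).\tag{4}$$
Thus motion from $0$ towards $a$ must stop by $a/2$.

Nevertheless the point $u_a=(a+\varphi(a))/2\in B$ improves all these functions. Let $0\le t\le1/2$ and $b\in B$. Adding an element of $C$ does not increase the distance to $C$, so
$$d(u_a-b/2,C)\le d((a-b)/2,C)\le d(ta-b/2,C).$$
By (2),
$$d(u_a-b/2,\mathbb R\varphi(b))\le\tfrac12(1+\Lambda)\|a-b\|\le M\,d((a-b)/2,C).$$
Hence $g_b(u_a)\le g_b(ta)$, and
$$f_b(u_a)\le f_b(ta)-\eta/2\qquad(0\le t\le1/2).\tag{5}$$

Let $F$ have the components $f_b$, $b\in B$, and $f_*=d(\cdot,C)-\kappa\ell$, where $\kappa>0$ is chosen below. Let $(0,x)$ be a step and $t=\ell(x)$. From $f_*(x)\le0$ we get $t\ge0$ and $d(x,C)\le\kappa T$. By (3) there is $a\in B$ with
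$$\|x-ta\|\le\rho:=2AT\kappa .$$
If $t>1/2$, then $f_a(x)\le f_a(x/(2t))$, and (4) gives $\eta(t-1/2)\le2L\rho$. In either case, for $t'=\min\{t,1/2\}$,
$$\|x-t'a\|\le\rho':=\rho(1+2LD/\eta).$$

Choose $\kappa$ so that $L\rho'\le\eta/4$. This choice does not depend on $x$. By (5), $f_b(u_a)\le f_b(x)-\eta/4$ for all $b$. Moreover $\ell(x)\le1/2+\|\ell\|\rho'\le3/4$, so $f_*(u_a)=-\kappa\le f_*(x)-\kappa/4$. Therefore $\gamma(x)\ge\min\{\eta,\kappa\}/4$. q.e.d.

**Remark.** Noncompactness was used only to obtain $\varphi$. Taking for $\Omega$ a truncated cone over a Euclidean ball, we see that Theorem 1 implies Brouwer's theorem for Lipschitz maps, and hence for continuous maps.

## 4. Infinite Paths and Weak Compactness

In this section we determine when a weakly efficient point can be reached in the limit. The use of least-norm points of nested convex sets, here and in Theorem 7, goes back to Haugazeau [17].

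**Theorem 3.** *The set $\Omega$ is weakly compact if and only if, for every $(Y,K)$, every Lipschitz convex operator and every $x_0\in\Omega$, some path of strict steps from $x_0$ ends at, or converges in norm to, a weakly efficient point.*

**Proof.** If $\Omega$ is not weakly compact, James's theorem gives a linear functional with no weakly efficient point.

Let $\Omega$ be weakly compact. Scale $F$ so that $LD=1$, whence $\gamma\le1$. Take Troyanski's norm on the closed span of $\Omega$, scaled so that $|u|\le1$ on $\Omega$.

Given $x_k$, put $\gamma_k=\gamma(x_k)$, and stop if $\gamma_k=0$. Otherwise let $v_k$ minimize $|\cdot|$ on $\Omega_k=\{u\in\Omega:F(u)\le F(x_k)\}$, and choose $w_k\in\Omega$ with $F(w_k)\le F(x_k)-\gamma_ke/2$. Put
$$u_k=(1-\gamma_k)v_k+\gamma_kw_k,\qquad t_k=\gamma_k^2/4,\qquad x_{k+1}=x_k+t_k(u_k-x_k).$$
Convexity and the Lipschitz condition give
$$F(u_k)\le F(x_k)-2t_ke\le F(x_{k+1})-t_ke.$$
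By Lemma 2 the step is strict, and by (1), $\gamma_{k+1}\le\gamma_k-t_k^2$. If the path is infinite, it follows that $\gamma_k\to0$. Since $\gamma$ is Lipschitz by (1), it remains to prove convergence.

This is clear if $\sum t_k<\infty$, so assume $\sum t_k=\infty$. The sets $\Omega_k$ decrease, and $|v_k|$ increases to a limit $m$. By weak compactness there is $v\in\bigcap_k\Omega_k$ with $|v|=m$. From
$$|x_{k+1}|\le(1-t_k)|x_k|+t_k(m+\gamma_k)$$
we get $\limsup|x_k|\le m$. Since $(x_k+v)/2\in\Omega_k$, we also have $|x_k+v|\ge2|v_k|\to2m$. The property of the norm yields $x_k\to v$. q.e.d.

Infinite paths cannot be dispensed with in Theorem 3.

**Theorem 4.** *Suppose that $X$ contains an unconditional basic sequence. There are a closed bounded convex set $\Omega\ni0$ and a Lipschitz convex operator $F:X\to\ell_\infty(I)$ such that no finite path from $0$ ends at a weakly efficient point. In particular, this happens on a weakly compact set in every infinite-dimensional Hilbert space.*

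**Proof.** Let $(b_n)$ be normalized and unconditional, and let $C$ be the cone of convergent series $\sum a_nb_n$ with $a_n\ge0$. The set
$$G=\{g\in X^*:\|g\|\le1,\ g(b_n)\ge0\text{ for all }n\}$$
is weak\* compact. Choose $b_n^*\in G$ with $b_n^*(b_n)>0$ and $b_n^*(b_m)=0$ for $m\ne n$. Put
$$\ell=\sum_n2^{-n}b_n^*,\qquad\rho(x)=\ell(x)+\max_{g\in G}g(x),\qquad\Omega=\{x\in C:\rho(x)\le1\}.$$
If $\|x^*\|\le1$, the functional $\sum a_nb_n\mapsto\sum a_n|x^*(b_n)|$ has norm at most the unconditional constant $c$. The Hahn–Banach theorem therefore gives $\|x\|\le c\rho(x)$ on $C$, so $\Omega$ is bounded.

For $g\in G$ and integers $1\le n\le k$ define the components
$$f_{g,k,n}(x)=\max\Big\{1-g(x)-\ell(x),\ \frac1k\Big(2+b_n^*(x)-\frac{\ell(x)}k\Big)\Big\}.$$
They are convex and $2$-Lipschitz. On $\Omega$ the second term lies in $[1/k,3/k]$.

We first show that a point $x\in\Omega$ with $\rho(x)=1-3\delta<1$ is not weakly efficient. Choose $m\ge3/\delta$ and put $u=x+\delta b_m$. Then $\rho(u)\le1-\delta$, so $u\in\Omega$. From $x$ to $u$ the first term falls by at least $\delta\ell(b_m)$. If $k\ge m$, it attains the maximum at both points. If $k<m$, then $n<m$, and the second term falls by $\delta\ell(b_m)/k^2$. Hence $\gamma(x)\ge\delta\ell(b_m)/m^2>0$.

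Next let $x,y\in\Omega$ with $\rho(x)<1=\rho(y)$. Then $x-y\notin C$, so $b_n^*(y-x)>0$ for some $n$. Choose $k\ge n$ with $b_n^*(y-x)>\ell(y-x)/k$, and $g\in G$ with $g(y)+\ell(y)=1$. Near $y$ the function $f_{g,k,n}$ equals its second term, which strictly increases in the direction $y-x$. So $(x,y)$ is not a step.

Every finite path from $0$ thus remains in $\{\rho<1\}$, which contains no weakly efficient point. q.e.d.

## 5. The Accuracy Attainable in $N$ Steps

In this section we consider operators satisfying, for some $p\in[1,2]$ and $L>0$,
$$F(x+h)+F(x-h)-2F(x)\le L\|h\|^pe\qquad(x,h\in X).\tag{6}$$
Lipschitz operators satisfy this with $p=1$, and operators with Lipschitz derivative satisfy it with $p=2$. The recursion in the next proof is of the Frank–Wolfe type [18].

**Theorem 5.** *Suppose that the continuous convex operator $F$ satisfies (6). For every $x_0\in\Omega$ and $N\ge1$, some path of at most $N$ strict steps from $x_0$ ends at a point with gap at most $L(8D/N)^p$.*

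**Proof.** Scale $F$ so that $LD^p=1$. Given $x\in\Omega$ and $0<r<\gamma(x)$, choose $u=x+h\in\Omega$ with $F(u)\le F(x)-re$.

If $\gamma(x_0)>1$, take $x=x_0$ and $r>1$. By (6), $F(x+2h)\le F(x+h)-(r-1)e$. Thus $(x,u)$ is a strict step, and $\gamma(u)\le\gamma(x)-r$ can be made arbitrarily small.

Now suppose $0<\gamma(x)\le1$. Take $r=\frac34\gamma(x)$ and $t=\frac12r^{1/p}$, and put $w=F(x+2th)-F(x+th)$. Condition (6) and convexity give, respectively,
$$F(x+th)-F(x)\ge w-t^pe,\qquad F(u)-F(x+th)\ge\frac{1-t}{t}\,w.$$
Adding, we obtain $w/t\le(t^p-r)e\le-re/2$. By Lemma 2 the step to $x'=x+th$ is strict.

Convexity also gives $F(x')\le F(x)-tre$, so
$$\gamma(x')\le\gamma(x)\big(1-\tfrac14\gamma(x)^{1/p}\big).$$
Unless $\gamma(x')=0$, this implies $\gamma(x')^{-1/p}\ge\gamma(x)^{-1/p}+1/8$. The assertion follows by iteration. q.e.d.

**Theorem 6.** *Suppose that $\Omega$ is not weakly compact. There is $c>0$ with the following property. For all $x_0\in\Omega$, $p\in[1,2]$ and $N\ge1$ there is a Lipschitz convex operator $F:X\to\ell_\infty(I)$, satisfying (6) with $L=1$, such that every path of at most $N$ steps from $x_0$ ends at a point with gap at least $cN^{-p}$.*

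*For $p=1$ the operator is $1$-Lipschitz. If $\Omega$ is the unit ball of a nonreflexive space, $c$ is an absolute constant.*

**Proof.** The weak\* closure of $\Omega$ in $X^{**}$ contains a point $x^{**}\notin X$. Choose $A\ge1$ with $d(x^{**},X)>1/A$. For the unit ball we may take $A=2$. After a translation, $x_0=0$.

Following James [19], choose $g_n\in X^*$ and $b_n\in\Omega$ such that
$$\|g_n\|\le A,\qquad g_n(b_m)=0\ \ (m<n),\qquad0.9\le g_n(b_m)\le1.1\ \ (m\ge n).$$
This is done inductively. On the annihilator of $b_1,\dots,b_{n-1}$ the functional $x^{**}$ has norm greater than $1/A$, so this annihilator contains $g_n$ with $\|g_n\|\le A$ and $x^{**}(g_n)=1$. Then $b_n$ is chosen to approximate $x^{**}$ on $g_1,\dots,g_n$.

*The operator.* Put $\ell=g_1$ and $\lambda=1/(112N)$. Let $\psi(z)=(z+\lambda)^2/(4\lambda)$ for $|z|\le\lambda$, and $\psi(z)=\max\{z,0\}$ otherwise. The function $\sigma(a,b)=b+\psi(a-b)$ is convex and nondecreasing in both variables, and $\sigma(a-r,b-r)=\sigma(a,b)-r$. Moreover $\sigma(a,b)\ge\max\{a,b\}$, with equality if $|a-b|\ge\lambda$. Define
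$$\alpha_n=4\lambda-g_n-\lambda\ell,\qquad\beta_n=\lambda(\ell-2g_{n+1}).$$
Let $F$ have the components
$$f_n=\sigma(\alpha_n,\beta_n),\qquad\lambda(g_n-2\ell),\qquad g-\lambda\ell,$$
where $n\ge1$ and $g$ runs through the weak\* cluster points of $(g_n)$. We rescale $F$ at the end.

Suppose $F(x)\le F(0)$. Since $f_n(0)=4\lambda$, the three families give
$$-\lambda\ell(x)\le g_n(x)\le2\ell(x),\qquad\limsup_ng_n(x)\le\lambda\ell(x).\tag{7}$$
In particular $\ell(x)\ge0$. These inequalities hold along every path from $0$.

*Claim 1. If $x\in\Omega$ satisfies (7) and $\ell(x)\le1/8$, then $\gamma(x)\ge\lambda/10$.*

Choose $m$ with $g_n(x)\le\lambda/4$ for $n\ge m$. Put $h=b_m-x$ and $u=x+h/2\in\Omega$. Then
$$\tfrac34\le\ell(h)\le1.1,\qquad-\tfrac\lambda4\le g_n(h)\le1.2\ \ \text{for all }n,\qquad g_n(h)\ge0.65\ \ (n\le m).$$
Also $g(h)=-g(x)\le\lambda/8$ for every cluster point $g$. Hence, from $x$ to $u$, each linear component falls by at least $\lambda/10$, and each $\alpha_n$ falls by at least $\lambda/4$.

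If $n<m$, then $\beta_n$ falls by at least $\lambda/10$, and so does $f_n$. If $n\ge m$, then $\alpha_n(x)\ge3\lambda$ and $\beta_n(u)=\lambda(\ell(u)-g_{n+1}(x))\le\lambda$. Therefore
$$f_n(u)\le\sigma(\alpha_n(x)-\lambda/4,\lambda)=\alpha_n(x)-\lambda/4\le f_n(x)-\lambda/4.$$
This proves Claim 1.

*Claim 2. If both ends of a step $(x,x')$ satisfy (7) and $\ell\le1/4$, then $\ell(x'-x)\le14\lambda$.*

We may assume $g_1(x')>6\lambda$. By (7) there is a largest $n$ with $g_n(x')>6\lambda$. At $x'$,
$$\beta_n-\alpha_n=g_n-4\lambda+2\lambda(\ell-g_{n+1})\ge g_n-4\lambda-2\lambda\ell>\lambda.$$
So $f_n=\beta_n$ near $x'$, and the definition of a step gives $\beta_n(x'-x)\le0$. By the choice of $n$ and (7),
$$\ell(x'-x)\le2g_{n+1}(x')-2g_{n+1}(x)\le12\lambda+2\lambda.$$
This proves Claim 2.

*Conclusion.* Along any path from $0$ we have $\ell(x_k)\le14k\lambda$ for $k\le N$. Indeed, the first step violating this bound could be shortened so that it still violates it and ends in $\{\ell\le1/4\}$, contrary to Claim 2. Since $14N\lambda=1/8$, Claim 1 shows that the final gap is at least $\lambda/10$.

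All components, and all differences $\alpha_n-\beta_n$, are $2A$-Lipschitz. Furthermore,
$$\psi(z+w)+\psi(z-w)-2\psi(z)\le\min\{|w|,w^2/\lambda\}\le\lambda^{1-p}|w|^p.$$
Thus $F$ satisfies (6) with constant $\lambda^{1-p}(2A)^p$. After division by this constant, the final gap is at least $\frac1{10}(224AN)^{-p}$. Take $c=\frac1{10}(224A)^{-2}$. q.e.d.

For Lipschitz operators, uniform convexity improves the order $N^{-1}$. Call $X$ *$q$-uniformly convex*, $q\ge2$, if for some $\mu>0$
$$\Big\|\frac{z+z'}2\Big\|^q\le\frac{\|z\|^q+\|z'\|^q}2-\mu\|z-z'\|^q\qquad(z,z'\in X).\tag{8}$$
Hilbert spaces satisfy (8) with $q=2$. Every superreflexive space has an equivalent norm satisfying it for some $q$ [20].

**Theorem 7.** *Suppose that $X$ satisfies (8) and that $F$ is convex and $L$-Lipschitz. For every $x_0\in\Omega$ and $N\ge1$, some path of at most $N$ strict steps from $x_0$ ends at a point with gap at most $c(q,\mu)LD\,N^{-1-1/q}$.*

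**Proof.** Normalize so that $x_0=0$ and $L=D=1$. Let $r=2^{-i}$ with $i\ge3$, and put $J=1/(2r)$. We show that $O(r^{-q/(q+1)})$ steps reduce a gap of at most $8r$ to at most $4r$.

Together with the current point $x$ we keep a closed convex set $C\subset\Omega$, initially $\Omega$, such that
$$C\supset\{u\in\Omega:F(u)\le F(x)-4re\}.\tag{9}$$
Suppose $\gamma(x)>4r$. Then $C\ne\emptyset$; let $z$ be its least-norm point. For $j\ge1$ put
$$y_j=x+jr(z-x),\qquad C_j=\{u\in C:F(u)\le F(y_j)-2re\}.$$
Call $j$ *good* if $C_j$ is nonempty and its least-norm point $z_j$ satisfies $j\|z_j-z\|\le1$. By (9) and $D=1$, the index $1$ is good.

Let $j\le J$ be the largest good index, and set
$$x'=x+jr(z_j-x),\qquad C'=C_{j+1}.$$
Since $\|x'-y_j\|\le r$, we have $F(z_j)\le F(x')-re$. By Lemma 2 the step is strict and $\gamma(x')\le\gamma(x)-jr^2$. Since $\|x'-y_{j+1}\|\le2r$, condition (9) holds for $x'$ and $C'$.

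Consider the steps after which the gap still exceeds $4r$. Their indices satisfy $\sum j\le4/r$, so at most eight have $j=J$. For each of the others, $C_{j+1}$ is nonempty and $j+1$ is not good. Hence $\|z_{j+1}-z\|\ge1/(2j)$. The midpoint of $z$ and $z_{j+1}$ belongs to $C$, so (8) gives
$$\|z_{j+1}\|^q-\|z\|^q\ge2\mu(2j)^{-q}.$$
The least norms of the successive sets $C$ increase and do not exceed $1$. Thus $\sum j^{-q}\le2^q/(2\mu)$ over these steps. By Hölder's inequality their number is at most
$$\Big(\sum j\Big)^{q/(q+1)}\Big(\sum j^{-q}\Big)^{1/(q+1)}=O\big(r^{-q/(q+1)}\big).$$

Initially $\gamma(x_0)\le1$. Applying the procedure for $r=1/8,1/16,\dots$ and summing a geometric series, we reach gap $\varepsilon\in(0,1)$ in $O(\varepsilon^{-q/(q+1)})$ steps. The constants depend only on $q$ and $\mu$. q.e.d.

## 6. Conclusions

We have related descent paths of convex operators to the geometry of the feasible set. Compactness is equivalent to reaching a weakly efficient point in one step. Weak compactness is equivalent, for Lipschitz operators, to reaching one by a norm convergent path. On all other closed bounded convex sets, the worst-case gap after $N$ steps under condition (6) has the exact order $N^{-p}$. Thus a Lipschitz problem on the unit ball of $L^1[0,1]$, $L^\infty[0,1]$ or $C[0,1]$ may need order $1/\varepsilon$ steps for accuracy $\varepsilon$, although each of its finite-dimensional restrictions is solved in one.

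We have not determined the exact order on weakly compact sets that are not compact. For Lipschitz operators in Hilbert space, one step can leave a fixed positive gap, finitely many steps can fail to give gap zero, and $N$ steps give gap $O(N^{-3/2})$. Whether this exponent can be improved remains open.
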